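# Design-Based RCT Estimators and Central Limit Theorems Conditional on the Sizes of Many Overlapping Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized controlled trial (RCT), the number of treated members of each baseline subgroup is known before any outcome is measured, and it has long been argued that inference should condition on these counts. For a few disjoint subgroups, conditional and unconditional design-based analyses agree in large samples. This article determines how far that agreement extends to $d$ overlapping subgroups of $n$ persons. Least squares adjustment satisfies a conditional central limit theorem (CLT) for $d\le \log n/\log\log n$, and it can fail completely at $1+\epsilon$ times this value. A regression estimator with covariates constructed from the subgroup memberships satisfies a conditional CLT for every family with $d=o(n/\log n)$, with no loss of precision. The same construction works for any statistic of the assignment with entropy $o(n)$. The range of $d$ is exact: outside it, no interval of root-$n$ length is conditionally valid for all families. Under the learning with errors assumption, no such interval can be computed in polynomial time once $d\ge n^{\epsilon}$.

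## 1. Introduction

Design-based methods for RCTs hold potential outcomes fixed and base inference on random assignment alone. In a subgroup analysis, the number of treated subgroup members is random, so one can either average over it or condition on it. The argument for conditioning is that the counts are known to the reader. If they show that a nominal 95 percent interval is unlikely to cover, then its coverage over other randomizations has little relevance [1-3].

Schochet [4] proves an unconditional finite population CLT for subgroup estimators of average treatment effects (ATEs), and finds that expected and actual subgroup sizes lead to almost the same inferences. That analysis takes one subgroup class at a time. The subgroups are therefore disjoint, and conditioning on their counts produces a blocked experiment.

Trials, however, report counts for many overlapping subgroups. In the New York City voucher experiment analyzed in [4], students can be classified by grade, family size, school performance, availability of a baseline test, and several competing definitions of race and ethnicity [5]. Given all of these counts, the assignment is uniform on the solutions of a system of integer equations, and the design is no longer blocked.

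The usual remedy is to adjust for the subgroup indicators by ordinary least squares (OLS). The adjusted estimator is asymptotically uncorrelated with the counts, so joint normality suggests that conditioning changes nothing. But weak convergence does not justify conditioning on exact values. We show that the arithmetic of the counts can reveal the estimation error even when no linear function of them predicts it.

We determine when OLS is conditionally valid, and when any method is. For a target group whose size is of order $n$, the results are as follows.

| Number of subgroups | Result |
|---|---|
| $d\le\log n/\log\log n$ | OLS is conditionally valid for every family with small leverages (Theorem 1). |
| $d\ge(1+\epsilon)\log n/\log\log n$ | For some such family, its conditional coverage is asymptotically 0 or 1 (Theorem 2). |
| $d=o(n/\log n)$ | Another regression estimator is conditionally valid for every family (Theorem 3). |
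| $d\ge cn/\log n$ | No root-$n$ interval is conditionally valid for every family (Theorem 4). |
| $d\ge n^\epsilon$ | No such interval is computable in polynomial time, under a standard hardness assumption (Theorem 5). |

Theorem 3 is the main positive result. It rests on the fact that a statistic with entropy $o(n)$ can distort the randomization distribution of linear estimators in only $o(n)$ directions. These directions do not depend on the outcomes, so they can be used as covariates.

Section 2 reviews earlier work, and Section 3 gives the estimators and theorems. Section 4 treats blocked and clustered designs, and Section 5 lists what remains open. The proofs are in the Supplementary Materials.

## 2. Related work

Conditional inference for disjoint subgroups is well understood in surveys [1] and experiments [6,7]. Rao [2] discusses the difficulties in other settings, including two-way stratification. Later survey work studies conditional bias under normal approximations [8,9] or through conditional inclusion probabilities [10].

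For RCTs, Hennessy et al. [11] give exact conditional tests of sharp null hypotheses. Johansson and Nordin [12] express the conditional bias of OLS through a conditional mean of residuals, which need not vanish. They also stress that the reference set collapses when there are too many covariates. Zhao and Johansson [13] give asymptotic theory for approximate conditional tests with a fixed number of prognostic covariates, evaluated on imbalance strata of positive limiting probability. CLTs under a fixed number of linear constraints appear in [14,15]. To our knowledge, no earlier work gives conditional intervals for ATEs for arbitrary growing families of overlapping subgroups, or any of the thresholds above.

We borrow several tools. The OLS estimator is Lin's [16], studied in growing dimension in [17]. The leave-one-out form of our second estimator and its unconditional expansion follow [18,19], and what is new is the choice of its covariates. Theorem 1 uses count-preserving moves as in [20] and a rounding argument from integer programming [21]. Theorem 2 uses the matrices of Alon and Vũ [22]. The lemma behind Theorem 3 is in the spirit of Chang's lemma [23], which bounds the number of independent directions in which a dense set is biased. The lower bounds use coin-weighing designs [24,25], the learning with errors problem [26], and a rejection step like the one in [27].

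## 3. Conditional subgroup analysis for non-clustered RCTs

Consider $n$ persons with fixed potential outcomes $Y_i(1)$ and $Y_i(0)$, treatment indicators $T_i$, and observed outcomes $y_i=Y_i(T_i)$. Let $G_{ik}=1$ if person $i$ belongs to subgroup $k\in\{1,\dots,d\}$ and 0 otherwise. Let $\mathbf G$ be the matrix with rows $\mathbf G_i=(G_{i1},\dots,G_{id})$. Subgroup 1 is the full sample, and the other subgroups are arbitrary. The vector of treated counts is

$$\mathbf N=\sum_{i=1}^n T_i\mathbf G_i .$$

Fix a target subgroup $k$ of size $m$, and number its members $1,\dots,m$. Write $Y(t)\in\mathbb R^m$ for their potential outcomes. The estimand is $\tau_k=m^{-1}\sum_{i\le m}(Y_i(1)-Y_i(0))$. All quantities may change with $n$. We use two conditions.

*(C1)* The treatment group is a simple random sample of size $n^1=np$, where $p\to p^*\in(0,1)$, and $m\to\infty$. We write $q=1-p$.

*(C2)* For a constant $C_0$, we have $m^{-1}\sum_{i\le m}Y_i(t)^4\le C_0$ for $t\in\{1,0\}$.

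An interval $I$ is *conditionally valid* if

$$P(\tau_k\in I\mid\mathbf N)\ge 1-\alpha-o_p(1).\tag{1}$$

For a bounded sequence $\sigma^2$, we write $X\mid\mathbf N\rightsquigarrow\mathcal N(0,\sigma^2)$ if the Lévy distance between the conditional law of $X$ and $\mathcal N(0,\sigma^2)$ tends to zero in probability. When $\sigma$ is bounded away from zero, this means that $\sup_x|P(X/\sigma\le x\mid\mathbf N)-\Phi(x)|\xrightarrow{p}0$.

### 3.1. ATE estimators

Let $Z_i(1)=T_i/p$ and $Z_i(0)=(1-T_i)/q$. Given predictions $\hat y_i(t)$, set $\hat\tau_k=\hat\mu(1)-\hat\mu(0)$, where

$$\hat\mu(t)=\frac1m\sum_{i\le m}\big[\hat y_i(t)+Z_i(t)(y_i-\hat y_i(t))\big].\tag{2}$$

We use two kinds of predictions.

- The *OLS estimator* uses fitted values from regressions of $y_i$ on $\mathbf G_i$, run separately on the treated and control members of subgroup $k$. This is the interacted model of [4, Remark 6], with the other subgroup indicators as covariates. Let $H$ be the projection onto the column space of the first $m$ rows of $\mathbf G$, and let $h=\max_iH_{ii}$.
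- The *leave-one-out estimator* $\hat\tau_k^K$ uses $\hat y_i(t)=\sum_{j\le m,\,j\ne i}K_{ij}Z_j(t)y_j$. Here $K$ is a fixed symmetric matrix with eigenvalues in $[0,1]$.

For such a matrix, define the residuals $e(t)=(I_m-K)Y(t)$ and

$$v_K=\frac{\|e(1)\|^2}{mp}+\frac{\|e(0)\|^2}{mq},\qquad \sigma_K^2=v_K-\frac{\|e(1)-e(0)\|^2}{m}.\tag{3}$$

The last term is the usual unidentified heterogeneity term. We estimate the upper bound $v_K$ by

$$\hat v=\frac1m\sum_{i\le m}\Big(\frac{T_i}{p^2}+\frac{1-T_i}{q^2}\Big)\big(y_i-\hat y_i(T_i)\big)^2 .$$

Our CLTs have the form

$$\sqrt m\,(\hat\tau_k-\tau_k)\mid\mathbf N\rightsquigarrow\mathcal N(0,\sigma_K^2),\qquad \hat v-v_K\xrightarrow{p}0.\tag{4}$$

They imply (1) for the interval

$$\hat\tau_k\pm z_{1-\alpha/2}\sqrt{\max(\hat v,v_0)/m},\tag{5}$$

where $v_0$ is any positive constant. One may take $v_0=0$ if $v_K$ is bounded away from zero.

### 3.2. CLT for least squares and its sharpness

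**Theorem 1.** Assume (C1), (C2), $hd\to0$, and

$$d^{\,d+3}/m\to0.\tag{6}$$

Then the OLS estimator satisfies (4) with $K=H$. Condition (6) holds whenever $d\le\log m/\log\log m$.

**Theorem 2.** Assume (C1) with $m=n$, fix $\epsilon>0$, and let $d=\lceil(1+\epsilon)\log n/\log\log n\rceil$. There are subgroups and binary potential outcomes with $Y_i(1)=Y_i(0)$ such that $hd\to0$ and the OLS $t$-statistic for the full sample is asymptotically standard normal. Yet for the interval (5) with $v_0=0$, the conditional coverage $P(\tau_1\in I\mid\mathbf N)$ converges in distribution to a variable that equals 0 with probability $\alpha$ and 1 otherwise.

*Remark 1.* In Theorem 2, the counts determine whether the interval covers, with probability tending to one. The failure persists for larger $d$, because subgroups can be repeated. Thus $\log n/\log\log n$ is the threshold for OLS, with constant exactly 1.

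*Remark 2.* The condition $hd\to0$ suffices for the unconditional CLT, and it allows $d=o(\sqrt m)$ when leverages are balanced. The much stronger condition (6) comes from integer constraints. The smallest reassignment that changes the cross-classified counts while preserving $\mathbf N$ can involve roughly $d^{d/2}$ persons. Once this exceeds $\sqrt n$, such reassignments are too large to occur by chance.

### 3.3. CLT for arbitrary families of subgroups

In the next theorem, $\mathbf N$ may be any function of the assignment. Define

$$\mathcal E=-\sum_xP(\mathbf N=x)\log P(\mathbf N=x)+\log(n+1).$$

For subgroup counts, $\mathcal E\le d\log(n+1)$, because the first count is fixed.

**Theorem 3.** Assume (C1) and $\mathcal E=o(m)$. Let $\mathcal X\subset\mathbb R^m$ be any space of baseline covariates with dimension $o(m)$ and projection matrix $\Pi$. There is a matrix $K$, not depending on the outcomes or on the realized assignment, such that for all potential outcomes satisfying (C2), the estimator $\hat\tau_k^K$ satisfies (4). Moreover,

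$$\sigma_K^2\le\sigma_\Pi^2+o(1),\qquad v_K\le v_\Pi+o(1).\tag{7}$$

In particular, this holds for every family of subgroups with $d\log n=o(m)$.

*Remark 3.* There is no condition on leverages, on the pattern of overlap, or on the sizes of the other subgroups. Every cell of the full cross-classification may contain one person. Taking $\Pi=H$ in (7) shows that conditional validity costs no asymptotic precision relative to adjustment with the population OLS coefficients.

*Remark 4.* By (1), coverage is retained given any event that is determined by $\mathbf N$ and has probability bounded away from zero. An example is passing a balance check, even one whose rule is unknown to the analyst.

The matrix $K$ is defined by a search that is not computationally efficient. The search can be skipped when the outcomes vary around a linear model in a way unrelated to the subgroups.

**Corollary 1.** In Theorem 3, suppose the pairs $(Y_i(1),Y_i(0))$ are drawn independently across persons and then held fixed. Suppose they are uniformly bounded and that $EY(t)\in\mathcal X$ for both $t$. Then, on a set of outcome draws with probability tending to one, $\hat\tau_k^\Pi$ satisfies (4) with $K=\Pi$.

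### 3.4. Limits for all procedures

We now take the full sample as the target and fix $\alpha<1/2$. A *procedure* maps $\mathbf G$, the assignment, the observed outcomes, and possibly independent random numbers to an interval $I$ of length $|I|$. We call it *root-$n$ valid for $d$ subgroups* if

$$\sup E\big[1-\alpha-P(\tau_1\in I\mid\mathbf N)\big]_+\to0,\qquad \lim_{x\to\infty}\limsup_{n\to\infty}\ \sup P(\sqrt n\,|I|>x)=0.\tag{8}$$

The suprema are over all families of $d$ subgroups and all potential outcomes in $[-1,1]$.

**Theorem 4.** Under (C1), a procedure that is root-$n$ valid for $d$ subgroups exists if and only if $d=o(n/\log n)$.

The last theorem explains why Theorem 3 does not come with an efficient algorithm. It assumes the hardness of learning with errors (LWE) with polynomial parameters, a standard assumption in cryptography [26].

*(LWE)* Fix any $\gamma>0$. Let $\kappa=\lceil n^\gamma\rceil$, and let $\nu$ be the first prime above $n^4$. We observe $n^4$ pairs $(A_j,z_j)$, where the $A_j$ are independent and uniform on $\{0,\dots,\nu-1\}^\kappa$. In the *null* case, the $z_j$ are uniform on $\mathbb R/\mathbb Z$ and independent of everything else. In the *planted* case,

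$$z_j=\langle A_j,\mathbf s\rangle/\nu+\varepsilon_j\pmod 1,$$

where $\mathbf s$ is uniform on the same set as $A_j$ and the $\varepsilon_j$ are independent $\mathcal N(0,n^{-6})$. For every randomized polynomial-time test, the acceptance probabilities in the two cases differ by $o(1)$.

**Theorem 5.** Assume (LWE), and let $n^1=\lfloor n/2\rfloor$ and $n^\epsilon\le d\le n$ for a fixed $\epsilon>0$. No polynomial-time procedure is root-$n$ valid for $d$ subgroups.

*Remark 5.* Both barriers come from conditioning, since the usual difference-in-means interval is unconditionally valid for any $d$. Inflating that interval by a diverging factor makes it conditionally valid. Theorems 4 and 5 show that no bounded inflation suffices, even if the center and the length are chosen from the data.

## 4. Blocked and clustered designs

### 4.1. Blocked RCTs

Suppose there is a fixed number of blocks, each growing, with treatment rates that converge in $(0,1)$. Conclusion (4) of Theorem 3 still holds if each person's block rate replaces $p$ in that person's terms of (2), (3), and $\hat v$. The proof needs two changes. Lemma A1 is applied one block at a time. In Lemma D1, the independent assignments use the block rates, and $\mathcal E$ contains one term $\log(n+1)$ for each block.

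### 4.2. Clustered RCTs

Suppose $n^*$ clusters are completely randomized. Take the clusters as units, and take as the outcome of a cluster its total over subgroup $k$, multiplied by $n^*/m$. The average effect on these outcomes is $\tau_k$, and the person-level counts have entropy at most $d\log(n+1)$. Theorem 3 therefore applies if the scaled totals satisfy (C2) and $d\log n=o(n^*)$.

The obstacle in Theorem 2 can arise here without any subgroups. Suppose 40 schools each have 50, 51, or 100 students. The numbers of treated schools of the three sizes can change only by multiples of $(49,-50,1)$ if the numbers of treated schools and treated students are to stay fixed. The total number of treated students therefore reveals all three numbers. Linear adjustment for school size does not remove this information.

## 5. Conclusions

The agreement between conditional and unconditional subgroup analyses extends to overlapping subgroups, but the range depends on the estimator. For OLS it is guaranteed up to $\log n/\log\log n$ subgroups. With suitable covariates it is guaranteed for $o(n/\log n)$ subgroups, and no method goes further.

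The results are asymptotic, and we have not studied finite sample performance. The negative results concern worst cases, and Corollary 1 indicates that these are atypical. The positive results hold outside a set of count vectors of vanishing probability, so they do not cover a prespecified rare value such as exact balance. The computational threshold also remains to be located between $\log n/\log\log n$ and $n^\epsilon$.

# Supplementary Materials

## A. Preliminary results

Vectors in $\mathbb R^m$ are extended by zeros to $\mathbb R^n$. Let $B_1,\dots,B_n$ be independent Bernoulli($p$) variables, and define

$$L(a)=\sum_ia_i(T_i-p),\qquad L_B(a)=\sum_ia_i(B_i-p).$$

Constants $C$ do not depend on $n$. We use three standard facts.

1. Adding an $o_p(1)$ term does not affect $\rightsquigarrow$. This follows from Markov's inequality applied to conditional probabilities.
2. The relation $\rightsquigarrow$ holds if the conditional characteristic function, or moment generating function, differs from the normal one by $o_p(1)$ at each real argument. This follows from the continuity theorems along almost surely convergent subsequences.
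3. Let $S$ be the total of a simple random sample from numbers $x_i$ that sum to zero. Goldstein's $L^1$ bound for the combinatorial CLT [28] gives, with an absolute constant and with $W_1$ the Wasserstein distance,

$$W_1\big(S,\mathcal N(0,\operatorname{Var}S)\big)\le C\max_i|x_i|.\tag{A.1}$$

**Lemma A1.** Under (C1), for large $n$, every polynomial $f$ of degree at most two satisfies $Ef(T)^2\le C\,Ef(B)^2$.

*Proof.* Let $U_n=(\sum B_i-np)/\sqrt{npq}$. Given $\sum B_i$, the mean of a product of $j$ distinct $B_i$ is a polynomial of degree $j$ in $\sum B_i$. Hence $E[f(B)^2\mid U_n]=g(U_n)$ for a polynomial $g$ of degree at most four. We have $g(0)=Ef(T)^2$ and $E|g(U_n)|=Ef(B)^2$.

It suffices to show that the coefficient norm of every such polynomial is at most $C\,E|g(U_n)|$. Otherwise, along a subsequence, there are polynomials $g_n\to g\ne0$ with $E|g_n(U_n)|\to0$. Since $U_n$ converges in law to a standard normal $U$, Fatou's lemma gives $E|g(U)|=0$, which is impossible. ∎

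In particular, $EL(a)^2\le C\|a\|^2$. Likewise, $\sum_{i\ne j}c_{ij}(T_i-p)(T_j-p)$ has second moment at most $C\sum c_{ij}^2$.

**Lemma A2.** Assume (C1) and (C2). Consider either (a) the OLS estimator, with $K=H$ and $hd\to0$, or (b) $\hat\tau_k^K$, with $\operatorname{tr}K=o(m)$ and $\|e(t)\|_\infty=o(\sqrt m)$. Let

$$a=m^{-1/2}\big(e(1)/p+e(0)/q\big).\tag{A.2}$$

Then $\sqrt m(\hat\tau_k-\tau_k)=L(a)+o_p(1)$ and $\hat v-v_K=o_p(1)$. Also, $pq\|a\|^2=\sigma_K^2=O(1)$ and $\|a\|_\infty\to0$.

*Proof.* Fix an arm and omit $t$. Put $\xi_i=Z_i-1$, and define $\rho$ by $Y-\hat y=e+\rho$. By (2), $m(\hat\mu-\bar Y)=\xi'e+\xi'\rho$. We first show that $\xi'\rho$ and $\|\rho\|$ are $o_p(\sqrt m)$.

In case (a), write $H=XX'$ with $X'X=I$. Let $\Gamma=X'\operatorname{diag}(\xi)X$ and $w=X'\operatorname{diag}(\xi)e$. Lemma A1 gives

$$E\|\Gamma\|_F^2\le Chd,\qquad E\|w\|^2\le Chm,\qquad E\|X'\xi\|^2\le Cd .$$

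With probability tending to one, $\|\Gamma\|\le1/2$ and $\rho=-X(I+\Gamma)^{-1}w$. Hence $\|\rho\|=O_p(\sqrt{hm})$ and $\xi'\rho=O_p(\sqrt{hdm})$. In this case we also have $|e_i|\le|Y_i|+\sqrt h\|Y\|=o(\sqrt m)$, uniformly in $i$.

In case (b), $\rho_i=K_{ii}Y_i-\sum_{j\ne i}K_{ij}\xi_jY_j$. Since $\sum_iK_{ij}^2\le K_{jj}\le1$, Lemma A1 and (C2) bound both $E\|\rho\|^2$ and $E(\xi'\rho)^2$ by

$$C\sum_jK_{jj}Y_j^2\le C(C_0m\operatorname{tr}K)^{1/2}=o(m).$$

Subtracting the two arms gives the expansion. Next,

$$m^{-1}\sum Z_i(e_i+\rho_i)^2=m^{-1}\|e\|^2+m^{-1}\sum\xi_ie_i^2+o_p(1).$$

The middle term has second moment at most $C\|e\|_\infty^2\|e\|^2/m^2\to0$, which proves the claim about $\hat v$. The identity for $\sigma_K^2$ follows by expanding (A.2). ∎

## B. Proof of Theorem 1

A *cell* is a set of persons with the same row of $\mathbf G$. There are $D\le2^{d-1}$ cells, and each lies inside or outside subgroup $k$. Cell $c$ has row $g_c$, size $n_c$, and treated count $M_c$. Put $X_c=M_c-pn_c$, so that $EX_c^2\le n_c/4$. Let $\Delta$ be the largest absolute determinant of a square submatrix of $\mathbf G$. Hadamard's bound for 0/1 matrices gives $\Delta\le2^{-d}(d+1)^{(d+1)/2}$. Hence (6) implies $D(d+1)\Delta=o(\sqrt m)$.

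By Lemma A2, it suffices to prove the conditional CLT for $L(a)$, where $a=(I_m-H)u$ and $u=m^{-1/2}(Y(1)/p+Y(0)/q)$. Replace by zero all outcomes that exceed $\omega$ in absolute value, where $\omega\to\infty$. By (C2), this changes $a$ by $o(1)$ in norm, and so changes $L(a)$ by $o_p(1)$. If $\omega$ grows slowly enough, we may therefore assume that

$$\eta:=(d+1)\Delta\|u\|_\infty\quad\text{satisfies}\quad D\eta\to0.\tag{B.1}$$

Let $\bar a_c$ and $\bar u_c$ be cell means. Write $L(a)=S_b+S_w$, where

$$S_b=\sum_c\bar a_cX_c,\qquad S_w=\sum_c\sum_{i\in c}(a_i-\bar a_c)T_i .$$

Let $\sigma_b^2=pq\sum_cn_c\bar a_c^2$ and $\sigma_w^2=pq\|a\|^2-\sigma_b^2$. The main task is the conditional CLT for $S_b$. We obtain it from a shift of the cell counts that preserves $\mathbf N$.

### B.1. An integer shift that preserves the counts

Let $w_c=pq\,n_c\bar a_c$. Since $a$ is orthogonal to the columns of $\mathbf G$, we have $\sum_cw_cg_c=0$. Any solution of this equation is a sum of at most $D$ solutions of minimal support whose nonzero entries agree with it in sign [29]. A solution of minimal support has at most $d+1$ nonzero entries. By Cramer's rule, it is a multiple of an integer vector with entries bounded by $\Delta$. Thus

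$$w=\sum_j\lambda_jb_j,\qquad\lambda_j>0,\qquad\sum_cb_{jc}g_c=0,\qquad\|b_j\|_1\le(d+1)\Delta,$$

where the $b_j$ are integer vectors, there are at most $D$ of them, and $b_{jc}\ne0$ implies $b_{jc}\bar a_c>0$.

Each $b_j$ is supported in subgroup $k$, where $\bar a_c-\bar u_c$ is a linear function of $g_c$. Therefore

$$\sum_c|b_{jc}||\bar a_c|=\sum_cb_{jc}\bar a_c=\sum_cb_{jc}\bar u_c\le\eta.\tag{B.2}$$

Every cell with $\bar a_c\neq0$ lies in the support of some $b_j$, so $|\bar a_c|\le\eta$ for all $c$. Also $|a_i-\bar a_c|\le2\|u\|_\infty\le\eta$ for $i\in c$.

Fix a real number $s\ne0$. Let $\ell=\sum_j[s\lambda_j]b_j$, where $[\cdot]$ rounds toward zero. Then $\ell$ is an integer vector with $\sum_c\ell_cg_c=0$. By the sign agreement, $\ell_c$ lies between 0 and $sw_c$. Hence $|\ell_c|\le|s|\eta n_c$, and (B.2) gives

$$\sum_c\frac{(\ell_c-sw_c)^2}{pq\,n_c}\le|s|\sum_c|\bar a_c||\ell_c-sw_c|\le|s|\sum_j\sum_c|\bar a_c||b_{jc}|\le|s|D\eta\to0.\tag{B.3}$$

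### B.2. Conditional CLT for the between-cell term

The vector $M$ has mass function $\pi(x)\propto\prod_c\binom{n_c}{x_c}$ on $\sum x_c=n^1$. Let $\Lambda=\pi(M-\ell)/\pi(M)$. The map $x\mapsto x-\ell$ is injective and preserves $\sum_cx_cg_c$, so

$$E(\Lambda\mid\mathbf N)\le1.\tag{B.4}$$

A cell with $\ell_c\ne0$ has $n_c\ge1/(|s|\eta)$. By Chebyshev's inequality, all such cells satisfy $|X_c|\le\min(p,q)n_c/4$ with probability $1-O(D\eta)$. On this event, for $\ell_c>0$, Taylor expansion gives

$$\begin{aligned}\log\frac{\binom{n_c}{M_c-\ell_c}}{\binom{n_c}{M_c}}&=\sum_{j=0}^{\ell_c-1}\log\frac{pn_c+X_c-j}{qn_c-X_c+j+1}\\&=\ell_c\log\frac pq+\frac{\ell_cX_c-\ell_c^2/2}{pq\,n_c}+O\Big(\frac{|\ell_c|}{n_c}\Big[1+\frac{X_c^2+\ell_c^2}{n_c}\Big]\Big).\end{aligned}$$

Exchanging the arms gives the same final expression for $\ell_c<0$.

Now sum over cells. The first terms cancel, because $\sum\ell_c=0$. The errors total $O_p(D\eta)$, because $|\ell_c|/n_c\le|s|\eta$ and $\sum\ell_c^2/n_c=O(1)$. By (B.3) and Lemma A1, we may replace $\ell$ by $sw$ in the middle terms at a cost of $o_p(1)$. Thus

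$$\log\Lambda=sS_b-s^2\sigma_b^2/2+o_p(1).\tag{B.5}$$

Let $U=\exp(sS_b-s^2\sigma_b^2/2)$. The mean of a convex function of a sample total is no larger without replacement than with replacement [30, Theorem 4]. Since $\sum n_c\bar a_c=0$, it follows that, once $2|s|\eta\le1$,

$$Ee^{2sS_b}\le\Big(n^{-1}\sum_cn_ce^{2s\bar a_c}\Big)^{np}\le e^{4s^2\|a\|^2}.$$

So $U$ is bounded in $L^2$. By (A.1), $S_b$ is unconditionally asymptotically normal with variance $\sigma_b^2$, and hence $EU\to1$. By (B.5) and uniform integrability, $E(U-\Lambda)_+\to0$. Then (B.4) gives $E[E(U\mid\mathbf N)-1]_+\to0$. Together with $EU\to1$, this shows that $E(U\mid\mathbf N)\to1$ in $L^1$. As $s$ was arbitrary, $S_b\mid\mathbf N\rightsquigarrow\mathcal N(0,\sigma_b^2)$.

### B.3. Adding the within-cell term

Given $M$, the treated members of the cells are independent simple random samples. Let $A_c=\sum_{i\in c}(a_i-\bar a_c)^2\le n_c\eta^2$. Apply (A.1) in each cell. The law of $S_w$ given $M$ is then within $CD\eta$ in $W_1$ of a centered normal law with variance

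$$V_w=\sum_{c:\,n_c\ge2}\frac{M_c(n_c-M_c)}{n_c(n_c-1)}A_c .$$

Moreover,

$$E|V_w-\sigma_w^2|\le C\sum_cA_c/\sqrt{n_c}\le C\eta\sum_c\sqrt{A_c}\le C\eta\sqrt D\|a\|\to0 .$$

Hence $E(e^{\mathrm isS_w}\mid M)-e^{-s^2\sigma_w^2/2}\to0$ in $L^1$. Both $S_b$ and $\mathbf N$ are functions of $M$, so

$$E(e^{\mathrm isL(a)}\mid\mathbf N)=e^{-s^2\sigma_w^2/2}E(e^{\mathrm isS_b}\mid\mathbf N)+o_p(1)=e^{-s^2\sigma_H^2/2}+o_p(1).$$

This proves (4). The last sentence of the theorem follows by taking logarithms in (6). ∎

## C. Proof of Theorem 2

Alon and Vũ [22] show that there are invertible 0/1 matrices of order $r$ whose inverses have an entry of absolute value $r^{(1/2+o(1))r}$. Take such a matrix $A$ with $r=d-1$, and suppose the large entry lies in row $j$ of $A^{-1}$. Its absolute value is $\chi=n^{(1+\epsilon)/2+o(1)}$.

We use $d+1$ cells. Their rows are $(1,A_l)$ for the $r$ rows $A_l$ of $A$, together with $(1,\mathbf 0)$ and $(1,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. The first $d$ of these rows are linearly independent. Hence the integer solutions of $\sum_cb_cg_c=0$ are the integer multiples of one vector $b$, whose entry for the last cell is a nonzero integer. Since $\mathbf e_j=\sum_l(A^{-1})_{jl}A_l$, we have $\|b\|_\infty\ge\chi$.

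For large $n$, choose cell sizes that sum to $n$ and satisfy

$$n_c\ge\frac n3\Big(\frac{|b_c|}{\|b\|_1}+\frac1{d+1}\Big).$$

Then $h\le1/\min n_c\le3(d+1)/n$, so $hd\to0$. Set both potential outcomes equal to 1 in cells with $b_c>0$, and to 0 elsewhere.

The vector $f$ with entries $b_c/n_c$ on cell $c$ is orthogonal to the columns of $\mathbf G$. Since $\sum b_c=0$, we have $\langle Y,f\rangle=\|b\|_1/2$. Also $\|f\|^2\le3\|b\|_1^2/n$. The common residual vector therefore satisfies $\|e\|^2\ge\langle Y,f\rangle^2/\|f\|^2\ge n/12$, and $\sigma_H^2=v_H\ge1/3$. By Lemma A2 and (A.1), the $t$-statistic is asymptotically standard normal, and $P(\tau_1\in I)\to1-\alpha$.

By Chebyshev's inequality, $\max_c|X_c|<\chi/2$ with probability at least $1-n/\chi^2\to1$. Two values of $M$ with the same $\mathbf N$ differ by a multiple of $b$, so at most one of them satisfies this inequality. Thus $M$ equals a function of $\mathbf N$ with probability tending to one. The interval depends on the assignment only through $M$, because the outcomes are constant within cells. It follows that

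$$E\big|P(\tau_1\in I\mid\mathbf N)-1\{\tau_1\in I\}\big|\to0,$$

which proves the theorem. ∎

## D. Proofs of Theorem 3 and Corollary 1

### D.1. A statistic of low entropy affects few directions

Let $\mathcal F$ be the class of twice continuously differentiable functions with $|f'|\le1$ and $|f''|\le1$. Define

$$\Psi(a)=E\sup_{f\in\mathcal F}\big|E[f(L(a))\mid\mathbf N]-Ef(L_B(a))\big| .$$

**Lemma D1.** For every $\delta>0$, there is a subspace $\mathcal W\subset\mathbb R^m$ of dimension at most $25\mathcal E/\delta^2$ such that $\Psi(a)\le\delta$ for all $a\perp\mathcal W$ with $\|a\|\le1$.

*Proof.* We use the following consequence of [31, Theorem 6.7]. Let $b^{(i)}$ denote $b\in\{0,1\}^n$ with coordinate $i$ flipped. If $\sum_i(F(b)-F(b^{(i)}))^2\le\theta$ for all $b$, then $P(F(B)-EF(B)>z)\le e^{-z^2/2\theta}$ for $z>0$. For any event $\mathcal A$ of positive probability, it follows that

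$$E[F(B)\mid\mathcal A]-EF(B)\le\int_0^\infty\min\Big(1,\frac{e^{-z^2/2\theta}}{P(\mathcal A)}\Big)dz\le\sqrt{2\theta\log\frac1{P(\mathcal A)}}+\sqrt{\frac{\pi\theta}2}.\tag{D.1}$$

Let $a_1,\dots,a_r$ be orthonormal, let $f_1,\dots,f_r\in\mathcal F$, and put $F(b)=\sum_jf_j(\langle a_j,b-p\mathbf 1\rangle)$. By Taylor's theorem, with derivatives evaluated at $b$,

$$|F(b)-F(b^{(i)})|\le\Big|\sum_jf_j'a_{ji}\Big|+\frac12\sum_ja_{ji}^2 .$$

As vectors indexed by $i$, the two terms have norms at most $\sqrt r$ and $\sqrt r/2$. The second bound holds because the numbers $\sum_ja_{ji}^2$ are at most 1 and sum to $r$. We may therefore take $\theta=9r/4$.

Given $\mathbf N=x$, the assignment has the law of $B$ given $\mathcal A_x=\{\sum B_i=n^1,\ \mathbf N(B)=x\}$. Since $n^1$ is a mode of the binomial distribution, $P(\mathcal A_x)\ge P(\mathbf N=x)/(n+1)$. Apply (D.1) to $\mathcal A_x$, and take the supremum over each $f_j$, noting that $\mathcal F=-\mathcal F$. Averaging over $x$ and using Jensen's inequality and $\mathcal E\ge1$ gives

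$$\sum_{j\le r}\Psi(a_j)\le\tfrac32\sqrt r\big(\sqrt{2\mathcal E}+\sqrt{\pi/2}\big)\le5\sqrt{r\mathcal E}.\tag{D.2}$$

Now choose a maximal orthonormal set in $\mathbb R^m$ whose members all have $\Psi>\delta$, and let $\mathcal W$ be its span. By (D.2), the set has at most $25\mathcal E/\delta^2$ members. By maximality, $\Psi(a)\le\delta$ for every unit vector $a\perp\mathcal W$. Shorter vectors are covered because $f(c\,\cdot)\in\mathcal F$ whenever $f\in\mathcal F$ and $|c|\le1$. ∎

### D.2. Construction of the estimator

Apply Lemma D1 with $\delta=(\mathcal E/m)^{1/4}\to0$. Let $R$ be the projection onto the span of $\mathcal W$, $\mathcal X$, and the constant vector. Its rank is $\varrho m$, where $0<\varrho\to0$.

Taking $K=R$ could create large residuals at persons with high leverage. We therefore set those persons aside and use a ridge fit. Let $J$ be the diagonal matrix with $J_{ii}=1\{R_{ii}\le\varrho^{1/2}\}$, and define

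$$A=JRJ,\qquad\lambda=\varrho^{-1/4},\qquad Q=J(I_m+\lambda A)^{-1},\qquad K=I_m-Q.$$

Since $J$ commutes with $A$, the matrix $K$ is symmetric with eigenvalues in $[0,1]$. We claim that

$$\operatorname{tr}K=o(m),\qquad\|e(t)\|_\infty=o(\sqrt m),\qquad\|Re(t)\|=o(\sqrt m).\tag{D.3}$$

First, $K=I_m-J+\lambda A(I_m+\lambda A)^{-1}\preceq I_m-J+\lambda A$. At most $\varrho^{1/2}m$ diagonal entries of $J$ are zero, so $\operatorname{tr}K\le(\varrho^{1/2}+\varrho^{3/4})m$.

Second, $e(t)=QY(t)$ vanishes where $J_{ii}=0$. Elsewhere $K_{ii}\le\lambda R_{ii}\le\varrho^{1/4}$. Since $\sum_jK_{ij}^2\le K_{ii}$, we get $|e_i(t)|\le(C_0m)^{1/4}+\varrho^{1/8}\|Y(t)\|$.

Third, in operator norm,

$$\|RQ\|^2=\|QRQ\|=\|A(I_m+\lambda A)^{-2}\|\le1/(4\lambda)\to0.\tag{D.4}$$

As $\|Y(t)\|=O(\sqrt m)$, this proves (D.3).

### D.3. Proof of the CLT

By (D.3) and Lemma A2, it suffices to consider $L(a)$ with $a$ as in (A.2). Here $\|a\|=O(1)$, $\|a\|_\infty\to0$, and $\|Ra\|\to0$. Replacing $a$ by $(I_m-R)a$ changes both $L(a)$ and $L_B(a)$ by $o_p(1)$. Apply Lemma D1 to $(I_m-R)a$ and to the sine and cosine functions, after rescaling by constants. For each real $s$, this gives

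$$E(e^{\mathrm isL(a)}\mid\mathbf N)=Ee^{\mathrm isL_B(a)}+o_p(1)=e^{-s^2\sigma_K^2/2}+o_p(1).$$

The last step is Lindeberg's theorem. This proves (4).

For any $x\in\mathbb R^m$, we have $\|Qx\|\le\|(I_m-\Pi)x\|+\|QR\|\|x\|$. Apply this bound and (D.4) to $Y(1)$, $Y(0)$, and $Y(1)/p+Y(0)/q$ to obtain (7). ∎

*Proof of Corollary 1.* The proof of (4) used only (D.3), so we verify (D.3) for $K=\Pi$. The trace condition holds by assumption. Let $\zeta=Y(t)-EY(t)$, so that $e(t)=(I_m-\Pi)\zeta$. Then $\|Re(t)\|\le\|R\zeta\|$ and $\|e(t)\|_\infty\le\|\zeta\|_\infty+\|R\zeta\|$. The matrix $R$ does not depend on the outcomes, so $E\|R\zeta\|^2\le C\varrho m$. Hence $\|R\zeta\|^2\le\varrho^{1/2}m$ for both arms with probability tending to one, and (D.3) holds on this event. ∎

## E. Proofs of Theorems 4 and 5

Both lower bounds use populations of the following form. Fix $c\in(0,1]$. Let $Y_i(0)=0$ for all $i$. Let $Y_i(1)=u_i\in\{-1,1\}$ for $i\le cn$, and $Y_i(1)=0$ otherwise. The unobserved part of $\sqrt n\,\tau_1$ is

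$$V=n^{-1/2}\sum_{i\le cn}(1-T_i)u_i .$$

Suppose a procedure satisfies the first condition in (8). Consider populations for which $V$ is a function of $\mathbf N$. Conditioning on $\mathbf N$ shows that, uniformly over these populations, for each $x>0$ and each sign,

$$P(\tau_1\in I,\ \pm V\ge x)\ge(1-\alpha)P(\pm V\ge x)-o(1).\tag{E.1}$$

The same inequality then holds for any mixture of these populations.

**Lemma E1.** Let the $u_i$ be independent fair signs, independent of $\mathbf G$. If (E.1) holds under this mixture for every integer $x>0$, then the second condition in (8) fails.

*Proof.* Subtract the observed part of $\sqrt n\,\tau_1$ from $\sqrt n\,I$. This gives an interval $I'$, determined by the data and the procedure's random numbers, that contains $V$ exactly when $\tau_1\in I$.

Given the data and these random numbers, the signs of the controls remain independent and fair. The number of controls with $i\le cn$ is $(c(1-p^*)+o_p(1))n$. Hence the conditional probabilities of $V\ge x$ and of $V\le-x$ both converge in probability to

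$$\beta=1-\Phi\big(x/\sqrt{c(1-p^*)}\big)>0.$$

It follows that

$$P(\tau_1\in I,\ V\ge x)\le\beta\,P\big(I'\text{ meets }[x,\infty)\big)+o(1).$$

By (E.1), $I'$ meets $[x,\infty)$ with probability at least $1-\alpha-o(1)$. The same holds for $(-\infty,-x]$. Thus $P(\sqrt n|I|\ge2x)\ge1-2\alpha-o(1)$ for every $x$, and $1-2\alpha>0$. ∎

### E.1. Proof of Theorem 4

Suppose $d=o(n/\log n)$. Theorem 3 holds along every sequence of families and bounded outcomes, and $v_K\le1/(pq)$. Hence the interval (5) satisfies (8).

Otherwise, $d\ge c_1n/\log n$ along a subsequence, for some $c_1>0$. There are $(2+o(1))r/\log_2r$ subsets of $\{1,\dots,r\}$ whose intersection sizes with an arbitrary subset determine that subset [24,25]. Take $r=\lfloor cn\rfloor$, with $c$ small enough that fewer than $d$ subsets are needed. Use them as subgroups together with the full sample, repeating subgroups to reach $d$.

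Then $\mathbf N$ determines $T_1,\dots,T_r$, so $V$ is a function of $\mathbf N$ for every choice of signs. If a procedure satisfied (8), then (E.1) would hold for independent fair signs, contradicting Lemma E1. ∎

### E.2. Proof of Theorem 5

Suppose a polynomial-time procedure satisfies (8). Take an LWE instance with $\gamma=\epsilon/2$, and build a population with $c=1$ as follows.

1. Retain the first $n$ pairs for which $z_j$ is within $n^{-3}$ of $1/(4n)$ or of $-1/(4n)$, modulo 1. Relabel them $1,\dots,n$. If there are fewer than $n$, stop and count all events below as false.
2. Let $u_i=1$ in the first case and $u_i=-1$ in the second.
3. Let $\mathbf G_i$ consist of a 1 followed by the binary digits of the entries of $A_i$. This uses $O(\kappa\log n)\le d$ columns. Repeat columns to reach $d$.

In the planted case, all $|\varepsilon_j|\le n^{-5/2}/2$ with probability tending to one. On this event, if the construction does not stop, every assignment satisfies

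$$\frac1\nu\Big\langle\sum_i(1-T_i)A_i,\ \mathbf s\Big\rangle\equiv\frac1{4n}\sum_i(1-T_i)u_i+\vartheta\pmod1,\qquad|\vartheta|\le n^{-3/2}.$$

For a fixed instance, the left side is a function of $\mathbf N$, because $A_i$ is a linear function of its binary digits. The first term on the right is a multiple of $1/(4n)$ in $[-1/4,1/4]$, and $|\vartheta|<1/(8n)$ for large $n$. Thus $V$ is a function of $\mathbf N$, and (E.1) holds in the planted case.

A polynomial-time test can build the population, draw the assignment, run the procedure, and evaluate each event in (E.1). It does not need $\mathbf s$ to do so. By (LWE), the probabilities of these events differ by $o(1)$ between the two cases, so (E.1) also holds in the null case.

In the null case, each pair is retained with probability $4n^{-3}$, so the construction stops with probability tending to zero. Given that it does not stop, the $u_i$ are independent fair signs, independent of $\mathbf G$. Lemma E1 now contradicts (8). ∎
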